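# Density Kinks and the Limits of Detecting Feedback in Maximum-Score Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression discontinuity (RD) design on the maximum of repeated risk scores can be biased when an alert changes later scores. Hait (2026) showed that feedback in both directions can leave the density of the maximum continuous. We study how much more the data can reveal.

Consider two assessments, a constant treatment effect, feedback independent of the latent scores, and a curvature condition that standard bivariate normal scores satisfy. Then any feedback that leaves no jump in the density leaves a kink. The jump and the kink bound the total boundary movement, which previously had to be bounded by assumption.

We next find the optimal length of uniformly valid confidence intervals in this model when only a binary outcome and the maximum are observed. With $s\ge2$ derivatives, and when no feedback is actually present, the rate is $n^{-s/(2s+1)}$ if the interval must allow one-directional feedback. It is $n^{-(s-1)/(2s+1)}$ if it must allow two-directional feedback unrelated to prognosis, and $n^{-(s-1)/(4s+2)}$ if that feedback may be related to prognosis.

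Finally, we consider $N\ge3$ independent Gumbel scores and small score-independent shifts that depend on the alert time. Smoothness of the density to order $2N-3$ rules out such feedback, and order $2N-4$ does not. Larger shifts can leave the distribution of the maximum unchanged while reversing the sign of the RD contrast.

## 1 Introduction

A clinical alert is sent when a repeatedly measured risk score first crosses a threshold. The largest score of the stay records whether this happened, and it has served as the running variable of an RD design (Gallo et al., 2024). Hait (2026) showed what goes wrong when the alert moves later scores. Some patients enter the group just above the cutoff and others leave it. The RD contrast then includes a difference in prognosis.

The jump in the density of the maximum equals the entering mass minus the leaving mass. If only one of the two is present, the jump bounds the bias. If both are present, they can cancel. For that case, Hait (2026) asks the analyst to assume a bound on their sum. The resulting confidence sets do not shrink to a point under any fixed positive bound.

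The jump is only one feature of the data. The caption of Figure 1 in Hait (2026) notes that the slope of the density changes in one uniform example, and that a derivative test might notice this. We ask when such a trace must exist, how precisely any method can use it, and whether it survives in longer score sequences.

## 2 Literature Review

Our question draws on three bodies of work.

The first concerns density diagnostics. McCrary (2008) introduced the test for a density jump. Recent versions include Firmin (2026) and, for several scores, Bugni et al. (2026). Gerard et al. (2020) and Ishihara and Sawada (2020) convert the jump into bounds under one-sided restrictions. Card et al. (2015) examine the slope of the density to check regression kink designs. We use the slope to bound the bias of a discontinuity design under two-sided movement.

The second concerns repeated thresholds. Ghosh and Wager (2025) identify marginal policy effects from complete score histories. Hait (2026) is the closest work and treats data that retain only the outcome and the maximum. We take from that paper the model, the bias decomposition, the one-directional bound, and the Gaussian example.

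The third supplies our tools. Adding independent noise to a log-concave variable makes it more dispersed (Lewis and Thompson, 1981). The sign of our kink is a local form of this fact. Small centered noise changes a density only at the order of its variance (Chesher, 1991), which is also the source of the $n^{-1/4}$ bound for mixtures in Chen (1995). Our lower bounds use the two-point method of Low (1997); see Armstrong and Kolesár (2018) for RD. Our derivative count uses a classical moment argument (Karlin and Studden, 1966).

## 3 Objectives

We have four objectives. First, we bound total movement by the jump and the kink under a curvature condition, and we give the sharp bound for Gaussian scores with a continuous density of the maximum (Propositions 1 and 2). Second, we prove lower bounds for every valid confidence interval based on a binary outcome and the maximum (Proposition 3). Third, we construct intervals that attain these rates (Proposition 4). Fourth, for independent and identically distributed scores, we show how the diagnostic fails with more assessments and how one timestamp can restore it (Propositions 5 and 6).

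## 4 The two-assessment model

We follow the notation of Hait (2026). The first score is $X$, the latent second score is $Z$, and the cutoff is zero. A first alert lowers the second score by a random amount $K$ of either sign. The maximum and the treatment are
$$M=\max\{X,\;Z-K1(X\ge0)\},\qquad D=1(M\ge0).$$
Given $K=k$, the latent scores have density $f_k(x,z)$, and the untreated outcome has conditional mean $g_k(x,z)$. We observe $Y=Y(D)$ and assume $E\{Y(1)-Y(0)\mid X,Z,K\}=\tau$.

Write $f_\pm=f_M(0\pm)$ and $\mu_0=E(Y\mid M=0-)$. The RD contrast is $\Delta_M=E(Y\mid M=0+)-\mu_0$, and its bias is $B=\Delta_M-\tau$. The jump and the kink are
$$J=f_+-f_-,\qquad Q=f_M'(0+)-f_M'(0-).$$

The results of Sections 5 and 6 use the following condition, for an integer $s\ge2$ and a constant $H$.

**(R)** For every $k$, the functions $f_k$ and $g_kf_k$ have continuous partial derivatives of orders $0,\dots,s$, bounded in absolute value by $He^{-|x|-|z|}$. Also $f_k(0,z)>0$ for all $z$, and $E\int_{-\infty}^0f_K(x,0)\,dx\ge1/H$.

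Let $G$ be the law of $K$. Define the measure
$$\nu(dz,dk)=f_k(0,z)\,1(z\text{ lies between }0\text{ and }k)\,dz\,G(dk).$$
Its part with $z>0$ is the entering mass, and its part with $z<0$ is the leaving mass. Its total mass $T$ is the total movement. The sensitivity parameter $\gamma$ of Hait (2026) is an assumed upper bound on $T/f_+$. In this notation, that paper's decomposition is
$$J=\int\operatorname{sgn}(z)\,d\nu,\qquad f_+B=\int\operatorname{sgn}(z)\{g_k(0,z)-\mu_0\}\,d\nu.\tag{1}$$

## 5 The kink under score feedback

### 5.1 A bound on total movement

Define $\ell_k(z)=(\partial_x+2\partial_z)\log f_k(0,z)$.

**Proposition 1 (Kink bound).** *Under (R), $Q=\int\operatorname{sgn}(z)\,\ell_k(z)\,d\nu$. Suppose further that there are constants $\ell_*$, $w$, $\kappa>0$, and $\Lambda\ge0$ such that, for all $z$ and $G$-almost all $k$,*
$$f_k(0,z)\le w,\qquad \operatorname{sgn}(z)\{\ell_*-\ell_k(z)\}\ge\kappa|z|-\Lambda.$$
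*Then*
$$\frac{\kappa T^2}{2w}-\Lambda T\le\ell_*J-Q.\tag{2}$$

The proof is in Appendix A.1. The constant $\Lambda$ allows some dependence between feedback and the scores. When $\Lambda=0$, entering and leaving patients contribute to $\ell_*J-Q$ with the same sign, so they cannot cancel.

The closed forms and simulations of Hait (2026) all take $K$ independent of $(X,Z)$. In that case $f_k=f$ and $\ell_k=\ell$. We add a curvature requirement.

**(C)** $K$ is independent of $(X,Z)$, and $\ell'(z)\le-\kappa<0$ for all $z$.

For example, let $Z=\rho X+e$ with $\rho<2$, where $e$ is independent of $X$ and its log density has second derivative at most $-\kappa_0<0$. The curvature requirement then holds with $\kappa=(2-\rho)\kappa_0$. Condition (C) does not restrict the sign or size of $K$, or its relation to prognosis.

**Corollary 1 (Score-independent feedback).** *Assume (R) and (C). Let $\Gamma=\ell(0)J-Q$ and $w=\sup_zf(0,z)$. Then $\Gamma\ge0$ and*
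$$T\le\sqrt{2w\Gamma/\kappa}.$$
*In particular, $J=Q=0$ if and only if $K=0$ almost surely. If every $g_k$ takes values in $[L,U]$, then*
$$|B|\le\frac{U-L}{f_+}\sqrt{\frac{2w\Gamma}{\kappa}}.\tag{3}$$
*If $g_k=g$ does not depend on $k$ and $|g(0,z)-g(0,0)|\le H|z|$, then*
$$\Big|B-\frac{J}{f_+}\{g(0,0)-\mu_0\}\Big|\le\frac{H\Gamma}{\kappa f_+}.\tag{4}$$

*Remark 1.* Both parts of (C) matter.

For curvature, take independent Uniform$(-1,1)$ scores and $K=\pm1/2$. Throughout, such notation means that the two signs are equally likely. For $0\le m\le1/2$, we have $P(Z-K\le m)=P(Z\le m)$. The density of $M$ is therefore unchanged near the cutoff. Only the flatness of the density of $Z$ on $[-1/2,1]$ is used. Yet this scenario has a bias of 1.25 percentage points in Table 2 of Hait (2026).

For independence, take $K=\pm k$ and $Z\mid K\sim N(K/2,1)$, with $X\sim N(0,1)$ independent of both. Then $Z-K$ has the law of $Z$, so $J=Q=0$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The movement is $T=\phi(0)\{2\Phi(k/2)-1\}>0$. Proposition 1 applies with $\ell_*=0$, $\kappa=2$, $\Lambda=k$, and $w=\phi(0)^2$. It gives $T\le\phi(0)^2k$, and the ratio of the two sides tends to one as $k\to0$.

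### 5.2 Closed forms for Gaussian scores

Let $(X,Z)$ be standard bivariate normal with correlation $\rho\in(-1,1)$ and independent of $K$. Put $\sigma=\sqrt{1-\rho^2}$. Define the normalized kink $y=-2\pi\sigma Q/(2-\rho)$.

**Proposition 2 (Gaussian scores).** *In this model, $y=1-E\exp\{-K^2/(2\sigma^2)\}$. If $J=0$, then*
$$\frac{T}{f_+}\le\Phi\Big(\sqrt{-2\log(1-y)}\Big)-\frac12,\tag{5}$$
*with equality when $K=\pm k$. If $g_k(x,z)=\alpha+\beta z$, then for every law of $K$,*
$$B=\frac{\beta\sigma}{f_+}\Big\{\phi(0)J-\frac{\sigma Q}{2-\rho}\Big\}.\tag{6}$$

The proof is in Appendix A.2. Symmetric two-point feedback thus produces the most movement for a given kink and no jump. Given $\beta$ and $\rho$, equation (6) determines the bias without knowledge of the feedback distribution. Table 1 evaluates the formulas at the four Gaussian settings of Hait (2026). The last column reproduces the gaps reported there.

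**Table 1.** Population values for $K=\pm k$ and $\beta=0.20$. Every row has $J=0$.

| $\rho$ | $k$ | Kink $Q$ | Bound (5) | Bias (6) |
|---:|---:|---:|---:|---:|
| 0.0 | 1.0 | −0.125 | 0.341 | 0.0314 |
| 0.5 | 1.0 | −0.134 | 0.376 | 0.0336 |
| 0.8 | 1.0 | −0.239 | 0.452 | 0.0359 |
| 0.5 | 0.5 | −0.042 | 0.218 | 0.0106 |

## 6 Optimal confidence intervals for binary outcomes

Suppose the potential outcomes are binary and the data are $n$ independent copies of $(Y,M)$. Fix $s$, $H$, and $\kappa$. Let $\mathcal P_3$ contain all models that satisfy (R), (C), $|\ell(0)|\le H$, and $|g_k(0,z)-g_k(0,0)|\le H|z|$. Table 2 defines two subclasses and three rates. An interval is *valid on* $\mathcal P_i$ if it contains $\tau$ with probability at least $1-\eta$ under every model in $\mathcal P_i$.

**Table 2.** Feedback classes and rates.

| Class | Restriction within $\mathcal P_3$ | Rate $\delta_i$ | Rate for $s=2$ |
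|---|---|---|---|
| $\mathcal P_1$ | $K\ge0$ a.s., or $K\le0$ a.s. | $n^{-s/(2s+1)}$ | $n^{-2/5}$ |
| $\mathcal P_2$ | $g_k$ does not depend on $k$ | $n^{-(s-1)/(2s+1)}$ | $n^{-1/5}$ |
| $\mathcal P_3$ | none | $n^{-(s-1)/(4s+2)}$ | $n^{-1/10}$ |

Let $P_0$ be the model with independent standard normal scores, no feedback, $\tau=0$, and untreated mean $g^\circ(z)=1/4+\Phi(z)/2$. Let $P_k$ be the same model with independent feedback $K=\pm k$.

**Proposition 3 (Lower bounds).** *Let $s\ge2$, $0<\kappa\le2$, and $0<\eta<1/2$. Let $H$ exceed a constant that depends only on $s$. There is $c>0$ with the following properties.*

*(a) For $i=1,2,3$ and all large $n$, every interval valid on $\mathcal P_i$ has expected length at least $c\,\delta_i$ under $P_0$. This remains true if coverage is required only for models with $J=0$.*

*(b) For every $0<k\le1$, some model in $\mathcal P_3$ has the same law of $(Y,M)$ as $P_k$ and has $\tau\ge c\sqrt{|Q|}$.*

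The proof is in Appendix A.3. Symmetric feedback of size $k$ moves mass of order $k$ but makes a kink of order $k^2$. A small smooth change in the latent density can erase all evidence of this feedback outside a narrow window above the cutoff. Part (b) shows that no other feature of $(Y,M)$ removes the square root in (3).

For the matching intervals, take $h=n^{-1/(2s+1)}$. Choose polynomials $\psi_0,\psi_1$ on $(0,1]$ with $\int_0^1v^i\psi_j(v)\,dv=1(i=j)$ for $0\le i<s$, and set them to zero elsewhere. Define
$$\hat f_\pm=\frac1{nh}\sum_i\psi_0\Big(\frac{\pm M_i}h\Big),\qquad \hat p_\pm=\frac1{nh}\sum_iY_i\,\psi_0\Big(\frac{\pm M_i}h\Big),\qquad \hat Q=\frac1{nh^2}\sum_i\psi_1\Big(\frac{|M_i|}h\Big).$$
Put $\hat J=\hat f_+-\hat f_-$ and $\hat\Delta=\hat p_+/\max(\hat f_+,1/H)-\hat p_-/\max(\hat f_-,1/H)$. Finally, let
$$\omega_1=\delta_1+|\hat J|,\qquad\omega_2=\delta_2+|\hat J|+|\hat Q|,\qquad\omega_3=\sqrt{\omega_2}.$$

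**Proposition 4 (Attainment).** *There are constants $C_*$ and $C$, depending only on $(s,H,\kappa,\eta)$ and the kernels, such that $\hat\Delta\pm C_*\omega_i$ is valid on $\mathcal P_i$ for every $n$. Under models in the respective classes, the expected lengths are at most*
$$C(\delta_1+|J|),\qquad C(\delta_2+|J|+|Q|),\qquad C\big(\delta_3+\sqrt{|J|+|Q|}\big).$$

The proof is in Appendix A.4. Without feedback, $J=Q=0$, so the rates in Table 2 are optimal. The first is the usual RD rate and is included for comparison. The third is slower than $n^{-1/4}$ for every $s$. With $s=2$, halving $\delta_i$ requires multiplying the sample size by about 6, 32, and 1,024 in the three classes.

## 7 Longer score sequences

Now let the latent scores $Z_1,\dots,Z_N$ be independent with a common distribution function $F$. Assume that $F'>0$ and that $F$ has bounded derivatives of all orders. If the first alert occurs at assessment $t$, every later score is lowered by $K_t$. The shifts $K_1,\dots,K_{N-1}$ are independent of the latent scores. As before, $M$ is the largest recorded score and the treatment effect is constant.

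Call feedback *active* if some $K_t$ is nonzero with positive probability. Call the density of $M$ *smooth to order $r$* if its derivatives of orders $0,\dots,r$ have no jump at zero. Without feedback, it is smooth to every order. Write $p=F(0)$.

**Proposition 5 (Hidden derivatives).** *In this model, let $N\ge3$ and $c_N=\log\{(N-1)/(N-2)\}$.*

*(a) For every such $F$ and every $c>0$, some active feedback with all $|K_t|\le c$ leaves the density smooth to order $N-2$.*

*(b) Let $F(z)=\exp(-\theta e^{-z})$, $\theta>0$, be a Gumbel distribution. Then (a) holds with order $2N-4$. Conversely, if all $|K_t|<c_N$ and the density is smooth to order $2N-3$, feedback is not active.*

*(c) For Gumbel scores, some active feedback with all $|K_t|\le c_N$ gives $M$ exactly its no-feedback distribution. Under this feedback, the untreated mean $\alpha+\beta F(Z_1)$ gives $B=\beta p(1-p)/(2N)$.*

*(d) Every active feedback with $J=0$ gives $B>0$ for some bounded, smooth, nondecreasing untreated mean that depends only on the latent scores.*

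The proof is in Appendix A.5. Part (a) shows that the jump and the kink together already fail with three assessments, for every such $F$. Effects of alerts at different times can offset each other. In part (b), each added assessment costs exactly two derivatives, and part (c) shows that the size restriction cannot be relaxed.

For an example of (c), take $N=3$, $p=1/2$, $\alpha=0.10$, $\beta=0.72$, and $\tau=-0.02$. The RD contrast is $+0.01$, and no diagnostic based on the distribution of $M$ can detect the feedback.

A little more data can restore detection. Let $I$ be the assessment at which the maximum is recorded. Let $J_t$ be the jump at zero in the sub-density of $M$ on the event $\{I=t\}$.

**Proposition 6 (Time of the maximum).** *In the model of this section, let $N\ge2$ and let $F'$ be strictly log-concave. If $J_t=0$ for every $t$ and $Q=0$, feedback is not active.*

The proof is in Appendix A.6. The result covers Gaussian and Gumbel scores and shifts of any size.

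## 8 Discussion

Hait (2026) states that the observed density gives no upper bound on total movement. That statement concerns a model with unrestricted dependence, and Remark 1 supports it there. Under (R) and (C), the density does give a bound. The analyst then supplies constants that describe the untreated score distribution, in place of a bound on the response to treatment.

This suggests reporting the kink beside the jump. With more than two assessments, the jumps should also be reported by the time of the maximum. However, an insignificant kink is weak reassurance. In the proof of Proposition 3(a), feedback that no test reliably detects shifts the effect by order $\delta_3$, which is much larger than the usual RD standard error. These lower bounds concern data reduced to $(Y,M)$. They do not apply to designs that keep the first score.

Our analysis has limitations. Independence of feedback and latent scores cannot be verified from the maximum. It fails, for example, when treatment shrinks scores toward a normal value. The intervals attain the optimal rates, but we have not optimized their constants or studied them in simulations. For $N\ge3$ we give population results only, and the exact count $2N-3$ is proved only for Gumbel scores. Censoring and timing effects are outside the model.

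## 9 Conclusion

With two assessments, score-independent feedback, and enough curvature, a density with no jump and no kink rules out feedback in either direction. Valid intervals can then shrink without an assumed bound on movement. For binary outcomes observed with the maximum alone, allowing both directions makes the best rate polynomially slower than the usual RD rate. With three or more independent, identically distributed scores and shifts that depend on the alert time, the jump and the kink no longer suffice. For strictly log-concave scores, keeping the time of the maximum restores detection.

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, 86:655–683.

Bugni, F. A., Crippa, F., and Restrepo, D. (2026). Manipulation testing in boundary discontinuity designs. arXiv:2609.00350.

Card, D., Lee, D. S., Pei, Z., and Weber, A. (2015). Inference on causal effects in a generalized regression kink design. *Econometrica*, 83:2453–2483.

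Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics*, 23:221–233.

Chesher, A. (1991). The effect of measurement error. *Biometrika*, 78:451–462.

Firmin, W. T. (2026). Testing density discontinuity using spacings. arXiv:2611.16199.

Gallo, R. J. et al. (2024). Effectiveness of an artificial intelligence–enabled intervention for detecting clinical deterioration. *JAMA Internal Medicine*, 184:557–562.

Gerard, F., Rokkanen, M., and Rothe, C. (2020). Bounds on treatment effects in regression discontinuity designs with a manipulated running variable. *Quantitative Economics*, 11:839–870.

Ghosh, A. and Wager, S. (2025). Non-parametric causal inference in dynamic thresholding designs. arXiv:2512.15244.

Hait, S. (2026). Maximum scores and treatment feedback in regression discontinuity designs. arXiv:2611.20322.

Ishihara, T. and Sawada, M. (2020). Manipulation-robust regression discontinuity designs. arXiv:2009.07551.

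Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.

Lewis, T. and Thompson, J. W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. *Journal of Applied Probability*, 18:76–90.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics*, 25:2547–2554.

McCrary, J. (2008). Manipulation of the running variable in the regression discontinuity design: A density test. *Journal of Econometrics*, 142:698–714.

## A Proofs

### A.1 Proposition 1 and Corollary 1

The latent maximum $M^\circ=\max(X,Z)$ has density
$$E\int_{-\infty}^0\{f_K(m,m+v)+f_K(m+v,m)\}\,dv,$$
which is $C^s$ across zero by (R). The laws of $M$ and $M^\circ$ agree below zero. For $m\ge0$,
$$\Psi(m):=P(M\le m)-P(M^\circ\le m)=E\int_0^m\!\int_m^{m+K}f_K(x,z)\,dz\,dx,$$
where the inner integral is signed. Therefore
$$\Psi'(m)=E\int_0^Kf_K(m,m+z)\,dz+E\int_0^m\{f_K(x,m+K)-f_K(x,m)\}\,dx.$$
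The same formulas hold for untreated outcome moments, with $g_kf_k$ in place of $f_k$. Setting $m=0$ gives (1) and $f_\pm\ge1/H$. The formulas also show that both the density and the moment function have $s$ derivatives on each of $[-1,0]$ and $[0,1]$, bounded in terms of $s$ and $H$.

Differentiating once more gives
$$Q=\Psi''(0)=E\int_0^K(\partial_x+\partial_z)f_K(0,z)\,dz+E\{f_K(0,K)-f_K(0,0)\}=E\int_0^K\ell_K(z)f_K(0,z)\,dz.$$
This is the stated identity. It follows that
$$\ell_*J-Q=\int\operatorname{sgn}(z)\{\ell_*-\ell_k(z)\}\,d\nu\ge\kappa\int|z|\,d\nu-\Lambda T.\tag{7}$$
Let $t(k)=|\int_0^kf_k(0,z)\,dz|$, so that $T=E\,t(K)$. A measure on $[0,\infty)$ with mass $t$ and density at most $w$ has first moment at least $\int_0^{t/w}(t-wv)\,dv=t^2/(2w)$. Hence $\int|z|\,d\nu\ge E\,t(K)^2/(2w)\ge T^2/(2w)$, which proves (2).

Under (C), take $\ell_*=\ell(0)$ and $\Lambda=0$ to obtain the bound on $T$. Since $f(0,z)>0$, we have $T=0$ exactly when $K=0$ almost surely. Equation (1) gives $f_+|B|\le(U-L)T$, and (3) follows. For (4), equations (1) and (7) give
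$$|f_+B-J\{g(0,0)-\mu_0\}|\le H\int|z|\,d\nu\le H\Gamma/\kappa.\qquad\square$$

### A.2 Proposition 2

Here $f(0,z)=\phi(0)\phi(z/\sigma)/\sigma$ and $\ell(z)=-(2-\rho)z/\sigma^2$. Proposition 1 gives
$$-\frac{\sigma^2Q}{2-\rho}=\int|z|\,d\nu=\sigma\phi(0)\{\phi(0)-E\phi(K/\sigma)\},$$
which is the formula for $y$. Direct integration gives $f_-=\phi(0)$ and, for the linear mean, $\mu_0=\alpha-\beta\sigma\phi(0)$. By (1), $f_+B=(\alpha-\mu_0)J+\beta\int|z|\,d\nu$. This is (6).

Let $u=|\Phi(K/\sigma)-1/2|$. If $J=0$, then $T/f_+=Eu$. Also $y=E\,\iota(u)$, where
$$\iota(u)=1-\phi\{\Phi^{-1}(1/2+u)\}/\phi(0).$$
The derivative $\iota'(u)=\Phi^{-1}(1/2+u)/\phi(0)$ is positive and increasing on $(0,1/2)$. Jensen's inequality gives $Eu\le\iota^{-1}(y)$, which is (5). Equality holds when $|K|$ is constant. $\square$

### A.3 Proposition 3

Fix a smooth probability density $b$ supported in $[-2,-1]$. In this proof, constants $C$ depend only on $s$.

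**Part (a), step 1: a preliminary model.** Let $h=n^{-1/(2s+1)}$ and $0<\varepsilon\le1$. Keep the scores of $P_0$. Add independent feedback $K=\pm k$, use the untreated mean $g^\circ(z)+\operatorname{sgn}(K)a(z)$, and let the effect be $\tau$. With $u=\Phi(k)-1/2$, choose the parameters as follows.

| Case $i$ | $k^2$ | $a$ | $\tau$ |
|---|---|---|---|
| 1 | $0$ | $0$ | $\varepsilon h^s$ |
| 2 | $\varepsilon h^{s-1}$ | $0$ | $-u^2/4$ |
| 3 | $\varepsilon h^{s-1}$ | $a_0$ | $-u^2/4-c_0k$ |

Here $a_0$ is a fixed smooth function supported in $[-3,3]$, with $|a_0|\le1/8$ and $a_0\phi=c_0(\Phi+1/2)$ on $[-2,2]$, for a small constant $c_0>0$. Since $u\ge k\phi(1)$, in each case $|\tau|$ is at least a constant multiple of $\varepsilon\delta_i$.

For a function $A$, write $\nabla A(m)=\{A(m+k)+A(m-k)\}/2-A(m)$. Let $G^\circ=(\Phi+\Phi^2)/4$, whose derivative is $g^\circ\phi$.

The law of $(Y,M)$ on $\{M<0\}$ is the same as under $P_0$. For $m\ge0$, the probabilities $P(0\le M\le m)$ and $P(Y=1,\,0\le M\le m)$ exceed their values under $P_0$ by
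$$\Psi=(\Phi-\tfrac12)\nabla\Phi\qquad\text{and}\qquad R=(\Phi-\tfrac12)V,$$
respectively, where
$$V(m)=\nabla G^\circ(m)+\frac12\int_{m-k}^{m+k}a\phi\,dz+\tau\{\Phi(m)+\tfrac12+\nabla\Phi(m)\}.$$

**Step 2: derivative bounds.** Put $\bar\phi(m)=(1+m)^{s+2}e^{km}\phi(m)$. By Taylor's theorem, the derivatives of $\nabla\Phi$ and $\nabla G^\circ$ of orders $0,\dots,s+1$ are at most $Ck^2\bar\phi$ in absolute value on $[0,\infty)$. Both $k$ and $|\tau|$ are at most $Ch^{1/2}$, and $a$ has compact support. Therefore, on $[0,\infty)$,
$$|\Psi^{(j)}|\le Ch^{1/2}\bar\phi\quad(0\le j\le s+1),\qquad|R^{(j)}|\le Ch^{1/2}\bar\phi\quad(1\le j\le s+1).\tag{8}$$

We need more near zero. Since $\nabla\Phi(0)=0$ and $\nabla G^\circ(0)=u^2/4$, our choice of $\tau$ gives $V(0)=0$ in cases 2 and 3. In case 3, the terms of order $k$ cancel throughout $[0,1]$, because
$$\frac12\int_{m-k}^{m+k}a_0\phi\,dz-c_0k\{\Phi(m)+\tfrac12\}=\frac{c_0}2\int_{-k}^k\{\Phi(m+v)-\Phi(m)\}\,dv.$$
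The right side and its derivatives are $O(k^3)$. Thus, in cases 2 and 3, both $\Psi$ and $R$ vanish at zero together with their first derivatives. Their derivatives through order $s+1$ are at most $Ck^2=C\varepsilon h^{s-1}$ on $[0,1]$. Consequently,
$$|\Psi^{(j)}|+|R^{(j)}|\le C\varepsilon h^{s+1-j}\quad\text{on }[0,h],\qquad0\le j\le s+1.\tag{9}$$
In case 1, $\Psi=0$ and $R=\tau(\Phi^2-1/4)$, so (9) also holds.

**Step 3: hiding the difference.** Choose a smooth function $\chi$ with values in $[0,1]$, equal to one on $[h,\log n]$ and supported in $[h/2,1+\log n]$. For $j\le s+1$, we may take $|\chi^{(j)}|\le Ch^{-j}$ on $[0,h]$ and $|\chi^{(j)}|\le C$ elsewhere. Put $d_0=(\chi\Psi)'$ and $d_1=\chi R'$. Keep $K$ and $\tau$, and define a model $P^*$ by
$$f(x,z)=\phi(x)\phi(z)-b(x)d_0(z),$$
$$\{g_K(x,z)+\tau\}f(x,z)=\{g^\circ(z)+\operatorname{sgn}(K)a(z)+\tau\}\phi(x)\phi(z)-b(x)d_1(z).$$

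We have $\int d_0=0$. By (8) and (9), $\sup(|d_0|+|d_1|)/\phi\to0$, because $h^{1/2}(\log n)^{s+2}\to0$ and $k\log n\to0$. For large $n$, therefore, $f$ is a positive probability density and $g_K=g^\circ+\operatorname{sgn}(K)a+o(1)$ uniformly. Both $g_K$ and $g_K+\tau$ lie in $[0,1]$, so they define binary potential outcomes.

By (8), (9), and the product rule, the derivatives of $d_0$ and $d_1$ through order $s$ are bounded by $Ce^{-|z|}$. The corrections vanish near the lines $x=0$ and $z=0$. Hence $\ell(z)=-2z$, the function $g_K(0,\cdot)$ has a bounded derivative, and $\int_{-\infty}^0f(x,0)\,dx=\phi(0)/2$. So $P^*\in\mathcal P_i$ once $H$ exceeds a constant depending on $s$. Its jump is $\Psi'(0)=0$.

**Step 4: comparison of the samples.** The corrections are supported where $X<0<Z$, and there $M=Z$ and $D=1$. Above zero, the density of $M$ under $P^*$ thus differs from that under $P_0$ by $\Psi'-d_0$. The sub-density on $\{Y=1\}$ differs by $R'-d_1$. There is no difference below zero.

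Both differences vanish on $[h,\log n]$. They are at most $C\varepsilon h^s$ on $[0,h]$ and at most $C\bar\phi$ beyond $\log n$. Under $P_0$, both outcome sub-densities are at least $\phi/4$ on $[0,\infty)$. The chi-squared divergence of $P^*$ from $P_0$ for one observation is therefore at most
$$C\varepsilon^2h^{2s+1}+C\int_{\log n}^\infty(1+m)^{2s+4}e^{2m}\phi(m)\,dm=\frac{C\varepsilon^2+o(1)}n.$$
The total variation distance between the two samples is then at most $\tfrac12\{e^{C\varepsilon^2+o(1)}-1\}^{1/2}$. Fix $\varepsilon$ so that this is at most $(1-2\eta)/2$ for large $n$.

Under $P_0$, a valid interval contains both $0$ and the effect $\tau$ of $P^*$ with probability at least $(1-2\eta)/2$. Its expected length is at least $(1-2\eta)|\tau|/2$. This proves (a).

**Part (b).** Let $\zeta$ be smooth, equal to one on $(-\infty,1]$, and zero on $[2,\infty)$. Under $P_k$, define for all real $m$
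$$A(m)=\Big(\int_0^m\zeta\phi\Big)\Big(\frac12+E\int_{-\infty}^{m+K}\zeta\phi\Big).$$
For $m\ge0$, this equals $E\{\zeta(X)\zeta(Z)1(0\le M\le m)\}$. It is constant for $m\ge3$, and its derivatives are bounded uniformly in $k\le1$. Set
$$a(x)=\frac{\zeta(-x)}{\phi(x)}\,\frac{d}{dx}\,\frac{2\zeta(x)A(x)}{\Phi(x+k)-\Phi(x-k)},\qquad e=\{(1-\zeta)A\}'.$$
The functions $ka$ and $e$ are supported in $[-2,3]$. Their derivatives through order $s$ are bounded by $C$.

Keep the scores and feedback of $P_k$. Let $\tau=c_1k$ and
$$g_K(x,z)+\tau=g^\circ(z)+\tau\Big\{\zeta(x)\zeta(z)-\operatorname{sgn}(K)a(x)-\frac{b(x)e(z)}{\phi(x)\phi(z)}\Big\}.$$
For a small constant $c_1>0$ and large $H$, this model lies in $\mathcal P_3$.

On $\{M<0\}$, the average of $g_K$ over $K$ is $g^\circ$. For $m\ge0$, the three terms in braces change $P(Y=1,\,0\le M\le m)$ by
$$\tau\{A-\zeta A-(1-\zeta)A\}(m)=0.$$
The law of $(Y,M)$ is therefore unchanged. Proposition 2 gives $|Q|\le k^2/(2\pi)$, so $\tau\ge c_1\sqrt{|Q|}$. $\square$

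### A.4 Proposition 4

By Appendix A.1 and $|\tau|\le1$, the density of $M$ and its sub-density on $\{Y=1\}$ have $s$ uniformly bounded derivatives on each of $[-1,0]$ and $[0,1]$. Taylor's theorem and the moment conditions give $\hat f_\pm$ and $\hat p_\pm$ a bias of order $h^s$. Their variance is $O\{1/(nh)\}=O(h^{2s})$.

The observations above zero contribute $f_M'(0+)+O(h^{s-1})$ to $E\hat Q$. Those below zero contribute $-f_M'(0-)+O(h^{s-1})$. The variance of $\hat Q$ is $O\{1/(nh^3)\}=O(h^{2s-2})$.

Let $p_\pm\le f_\pm$ be the limits of the outcome sub-density. Since $f_\pm\ge1/H$,
$$\Big|\frac{\hat p_\pm}{\max(\hat f_\pm,1/H)}-\frac{p_\pm}{f_\pm}\Big|\le H\big(|\hat p_\pm-p_\pm|+|\hat f_\pm-f_\pm|\big).$$
The root mean squared errors of $\hat\Delta$ and $\hat J$ are thus at most $C\delta_1$, and that of $\hat Q$ is at most $C\delta_2$. By Chebyshev's inequality, with probability at least $1-\eta$ all three errors are at most $\sqrt{3/\eta}$ times these bounds.

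On $\mathcal P_1$ we have $T=|J|$, so (1) gives $|B|\le H|J|$. On $\mathcal P_2$, inequality (4) gives $|B|\le C(|J|+|Q|)$. On $\mathcal P_3$, inequality (3) with $w\le H$ gives $|B|\le C\sqrt{|J|+|Q|}$.

Since $\delta_1\le\delta_2\le\delta_3=\sqrt{\delta_2}$, on the event above we have $|\hat\Delta-\tau|\le|\hat\Delta-\Delta_M|+|B|\le C_*\omega_i$ for a large enough $C_*$. The length bounds follow from the mean squared error bounds and Jensen's inequality. $\square$

### A.5 Proposition 5

Splitting by the time of the first alert gives, for $m\ge0$,
$$P(M\le m)-F(m)^N=\{F(m)-p\}W(m),$$
$$W(m)=\sum_{t=1}^{N-1}p^{t-1}E\{F(m+K_t)^{N-t}-F(m)^{N-t}\}.\tag{10}$$
Below zero, $P(M\le m)=F(m)^N$. The factor $F-p$ has a simple zero at zero. The density is therefore smooth to order $r$ exactly when $W^{(j)}(0)=0$ for $0\le j\le r$.

**A necessary condition for detection.** Consider the vectors $(W(0),\dots,W^{(r)}(0))$ produced by feedback bounded by $c$. They form a convex set $\mathcal V$ containing zero, because feedback laws can be mixed.

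Suppose no active feedback bounded by $c$ produces the zero vector. Then zero is not interior to $\mathcal V$. Otherwise, we could take an active feedback with vector $v$ and another feedback with vector $-\epsilon v$, and mix them to obtain zero.

Hence $\mathcal V$ has a supporting hyperplane at zero. Apply it to feedback in which one $K_t$ is a constant and the others vanish. Writing $\partial$ for differentiation, we obtain a nonzero polynomial $\Pi$ of degree at most $r$ such that
$$\Pi(\partial)F^q\text{ has a local maximum at zero for each }q=1,\dots,N-1.\tag{11}$$

**Part (a).** For $j\ge1$, the quantity $p^{-q}(\partial^jF^q)(0)$ is a polynomial in $q$ of exact degree $j$. Its leading coefficient is $\{F'(0)/p\}^j$, and it vanishes at $q=0$. So $p^{-q}\{\Pi(\partial)\partial F^q\}(0)$ is a nonzero polynomial in $q$ of degree at most $r+1$. By (11), it has the $N$ roots $0,\dots,N-1$. Thus $r\ge N-1$, and the supposition above fails for $r=N-2$.

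**Part (b).** For Gumbel scores, $F(z)^q=F(z-\log q)$. By (11), the single function $\Pi(\partial)F$ has local maxima at the $N-1$ points $-\log q$.

Put $v=\theta e^{-z}$. Then $\partial(v^jF)=(v^{j+1}-jv^j)F$. The derivative of $\Pi(\partial)F$ is therefore $vF$ times a nonzero polynomial in $v$ of degree at most $r$. It has at most $r$ zeros, so the local maxima are strict. Between each consecutive pair lies a local minimum. This gives at least $2N-3$ zeros, so $r\ge2N-3$. The supposition fails for $r=2N-4$.

For the converse, let $\xi$ be the sum over $t$ of $p^{t-1}$ times the law of $(N-t)e^{-K_t}$. Let $\xi^\circ$ be the same measure without feedback. The two measures have equal mass, and
$$W(m)=\int\exp(-\theta xe^{-m})\,d(\xi-\xi^\circ)(x).$$
Differentiate with respect to $e^{-m}$. Smoothness to order $2N-3$ then gives $\int x^je^{-\theta x}\,d(\xi-\xi^\circ)=0$ for $0\le j\le2N-3$.

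Let $S$ be the polynomial of degree at most $2N-3$ that matches $e^{\theta x}$ and its first derivative at $1,\dots,N-1$. The Hermite remainder formula gives, for some $x^*$ depending on $x$,
$$e^{\theta x}-S(x)=\frac{\theta^{2N-2}e^{\theta x^*}}{(2N-2)!}\prod_{q=1}^{N-1}(x-q)^2.$$
So $1-S(x)e^{-\theta x}$ is zero at these integers and positive elsewhere. Its integral under $\xi$ equals its integral under $\xi^\circ$, which is zero. Hence $(N-t)e^{-K_t}\in\{1,\dots,N-1\}$ almost surely. The logarithms of distinct integers in this set differ by at least $c_N$. Therefore $|K_t|<c_N$ forces $K_t=0$.

**Part (c).** Let $K_1=c_N$ with probability $p$, and let $K_1=0$ otherwise. Let $K_2=-c_N$, and set the other shifts to zero. Since $F(m+c_N)^{N-1}=F(m)^{N-2}$ and $F(m-c_N)^{N-2}=F(m)^{N-1}$, equation (10) gives
$$W=p(F^{N-2}-F^{N-1})+p(F^{N-1}-F^{N-2})=0.$$

For any feedback, the population at $M=0+$ has $N$ branches. On branch $t$, we have $Z_t=0$, all earlier scores are negative, and all later latent scores are at most $K_t$. At $M=0-$, the same description holds with $K_t$ replaced by zero.

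In the present example, branch 1 gains mass $F'(0)p^{N-1}(1-p)$, on which $F(Z_1)=p$. Branch 2 loses the same mass, on which $F(Z_1)$ has mean $p/2$. Dividing the change in the outcome moment by $f_\pm=NF'(0)p^{N-1}$ gives $B=\beta p(1-p)/(2N)$.

**Part (d).** Active feedback with $W(0)=0$ has $P(K_t>0)>0$ for some $t$. Let $\zeta_0$ be smooth and nonincreasing, equal to one on $(-\infty,0]$, with values in $[0,1)$ on $(0,\infty)$. Take the untreated mean $\alpha+\beta\{1-\prod_t\zeta_0(Z_t)\}$ with $\beta>0$.

This mean equals $\alpha$ throughout the population at $M=0-$. At $M=0+$, it is at least $\alpha$. It exceeds $\alpha$ on the positive mass that has a later latent score in $(0,K_t]$. Hence $B>0$. $\square$

### A.6 Proposition 6

Two recorded scores lie in $[0,m]$ with $M\le m$ with probability $O(m^2)$. Apart from this event, on $\{0\le M\le m\}$ the maximum occurs at the first alert. Put $w_t=(F^{N-t})'$ for $t<N$. Then
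$$J_t=F'(0)\,p^{t-1}E\int_0^{K_t}w_t(z)\,dz.$$
Suppose every $J_t$ is zero. Then $W(0)=0$, and (10) gives $Q=2F'(0)W'(0)$. Subtracting multiples of the vanishing $J_t$ yields
$$Q=2F'(0)\sum_{t=1}^{N-1}p^{t-1}E\int_0^{K_t}\{(\log w_t)'(z)-(\log w_t)'(0)\}\,w_t(z)\,dz.$$
A log-concave density has a log-concave distribution function. So $w_t=(N-t)F^{N-t-1}F'$ is strictly log-concave. Each signed integral is therefore negative unless $K_t=0$. Thus $Q=0$ forces every $K_t$ to vanish almost surely. $\square$
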